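# Sensor Scheduling for Hunting Elusive Targets: an Approximation Scheme for Cost-Free Search and Bounded Initial Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of Niño-Mora and Villar in which $M$ imperfect sensors hunt $N$ heterogeneous targets that alternate between an exposed and a hidden state and tend to hide when searched. The objective is the expected reward from detections, discounted by a factor $\beta<1$. We assume that searches carry no cost, and that each target's initial probability of exposure is at most a fixed multiple $\kappa$ of its equilibrium probability of exposure when left alone. For fixed $\varepsilon>0$ and $\kappa$, we compute a policy earning at least $1-\varepsilon$ times the value of the best adaptive policy, in time polynomial in the input length and in $1/(1-\beta)$. The numbers of sensors and targets are arbitrary, as are the targets' rewards and time scales. On the same class of instances, Whittle's index policy can lose a fraction arbitrarily close to one quarter of the optimal value, even with many sensors.

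KEY WORDS: Smart targets; Sensor scheduling; Restless bandits; Partially observed Markov decision process; Approximation scheme; Whittle's index.

## 1 Introduction

### 1.1 Background and Motivation

A smart target changes its behavior when it is sensed, so a good search policy must decide when to leave it alone [8]. Niño-Mora and Villar [11] modeled the hunt for several such targets as a restless bandit problem. Their aim was a computable policy with nearly optimal performance. They proposed Whittle's index policy [15], outlined an indexability analysis for a range of discount factors, and supported near-optimality by simulation.

Later work on related models has concentrated on the existence and evaluation of the index. See [2] for Kalman filter tracking, [6] for smart targets, [14] for reinitialising bandits, and the review [10]. Indexability concerns one target at a time and does not bound the loss in the joint problem. General restless bandit problems are PSPACE-hard [13], and we know of no published approximation guarantee for the model of [11].

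The closest guarantees concern other models. Guha, Munagala and Shi [4] give constant-factor approximations for a class of restless bandits in which a play reveals the state. For recharging bandits, whose payoffs grow with the time since the last play, Kleinberg and Immorlica [7] give an approximation scheme for one play per slot and concave payoffs. Papadigenopoulos, Caramanis and Shakkottai [12] obtain the long-run ratio $1-M^Me^{-M}/M!$ for $M$ plays and monotone payoffs. A recharging arm is reset by each play and never leaves, so the schedule can be fixed in advance. Approximation schemes against adaptive policies are known for stochastic knapsack (with a slightly enlarged capacity) and for related problems in which each item is used once [1, 3].

The hunting problem combines the difficulties of these settings. A target may be searched many times, and a failed search need not reset its state. Targets recover at unrelated speeds. Detections free the sensors at random times, and an optimal policy may react to each one.

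### 1.2 Goals and Contributions

Our goal is to decide whether nearly optimal hunts can be computed. Theorem 1 shows that they can, to any fixed relative accuracy and in time polynomial in the input length and the effective horizon. It requires zero search costs and a fixed bound on the ratio of initial to equilibrium exposure. This covers all undisturbed or previously searched targets that were initially in equilibrium. It also covers arbitrary initial beliefs when the equilibrium exposures are bounded below, as in the zero-cost experiments of [11].

The proof has two main steps. First, we show that a nearly optimal policy needs to react to only a bounded number of targets, the *core*, and only a bounded number of times. Second, we show that the schedule of the core can be made piecewise periodic, with a bounded period, whatever the recovery speeds of its members. The other targets are then scheduled by a linear program.

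Several ideas come from earlier work. Treating a few heavily used arms jointly and the others by randomization follows [7], and decision trees of bounded size follow [1, 3]. Random delays are a standard scheduling device [9]. The advantage of evenly spaced actions under convexity goes back to Hajek [5]. Our treatment of large $M$ adapts the use of Yan's correlation gap bound [16] in [12].

Section 2 formulates the model and states the theorem. Section 3 analyzes a single target, and Section 4 gives two reductions. Section 5 constructs the policy and proves the theorem. Section 6 examines Whittle's index policy, and Section 7 concludes.

## 2 Model Description and Problem Formulation

Each of $N$ sites holds one target, which is either hidden or exposed. In each slot $t=0,1,\dots$, at most $M$ sites are *searched* (action $a=1$) and the others *rest* (action $a=0$). We omit the target's index $n$ when possible.

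A search finds an exposed target with probability $d=1-\alpha\in(0,1)$. A target that is found pays a reward $r>0$ and leaves. Otherwise it moves from hidden to exposed with probability $p^{(a)}$, and from exposed to hidden with probability $q^{(a)}$. Targets evolve independently given the actions. With $\rho^{(a)}=1-p^{(a)}-q^{(a)}$, we assume

$$p^{(1)}\le p^{(0)},\qquad q^{(1)}\ge q^{(0)},\qquad \rho^{(1)}\ge0,\qquad 0\le\rho^{(0)}<1. \tag{1}$$

The first inequality is printed in reverse in [11], whose verbal description and examples use the direction above. We also allow equalities.

The *belief* $x$ is the conditional probability that an unfound target is exposed. A rest and a failed search change it, respectively, to

$$\phi^{(0)}(x)=p^{(0)}+\rho^{(0)}x,\qquad \phi^{(1)}(x)=p^{(1)}+\rho^{(1)}\frac{\alpha x}{1-dx}.$$

Both maps are nondecreasing, $\phi^{(1)}$ is convex, and $\phi^{(1)}\le\phi^{(0)}$. Write $\rho=\rho^{(0)}$, $k=1-\rho$ and $\bar x=p^{(0)}/k$. After $t$ rests the belief is

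$$\phi_t(x)=\bar x+\rho^t(x-\bar x).$$

We call $k$ the *recovery rate*. A target is *settled* if its initial belief is at most $\bar x$. Its belief then never exceeds $\bar x$.

### 2.1 Performance Objective

The *gain* of a search at belief $x$ is its expected reward $rdx$. For $0<\beta<1$, let $V(\mathbf x)$ be the maximum expected total discounted gain from the belief vector $\mathbf x$, over all nonanticipative policies. The *effective horizon* is $H=1/(1-\beta)$.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and $\kappa\ge1$. Consider instances with rational data that satisfy (1), have no search costs, and have initial beliefs $x_{n,0}\le\kappa\bar x_n$ for all $n$. There is an algorithm that computes, in time polynomial in the input length and $H$, a randomized policy of value at least $(1-\varepsilon)V(\mathbf x_0)$. Each decision of the policy also takes polynomial time. Both $M$ and $N$ are part of the input.*

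It suffices to prove a ratio $1-O(\varepsilon)$ with an absolute implied constant. We take $1/\varepsilon$ to be an integer, at least 20.

## 3 Single-Target Analysis

A *word* $w\in\{0,1\}^*$ lists the actions applied to a target until it is found. Let $F(x,w)$ be the probability of finding it from belief $x$. This is affine in $x$. The *cumulative hazard* $-\ln(1-F(x,w))$ is the sum of $-\ln(1-dx_j)$ over the beliefs $x_j$ at the searches of $w$.

We use two observations repeatedly. If we fix a policy's randomization and the random variables deciding the outcomes for all other targets, then the word applied to a given target is deterministic. Also, by summation by parts, a comparison between the probabilities of detection by each time gives the same comparison between discounted rewards.

### 3.1 Monotonicity and Refreshing

**Lemma 2** *Obtain $w'$ from $w$ by changing some ones to zeros and inserting at most $\Delta$ zeros. Suppose $x\le\min\{x',\phi_\Delta(x')\}$. Then at every retained search, the belief under $w'$ from $x'$ is at least the belief under $w$ from $x$.*

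In particular, inserting any number of rests is harmless for a settled target.

*Proof.* Changing ones to zeros raises beliefs, since the maps are monotone and $\phi^{(1)}\le\phi^{(0)}$. It remains to treat insertions. Let $y,y'$ be the two beliefs minus $\bar x$, and let $j$ be the number of insertions still allowed. We show that

$$y\le\min\{y',\rho^jy'\}$$

is preserved. A common rest multiplies $y$ and $y'$ by $\rho$. An inserted rest replaces $(y',j)$ by $(\rho y',j-1)$, which does not lower the right side.

A search applies $f(y)=\phi^{(1)}(\bar x+y)-\bar x$, which is nondecreasing and convex with $f(0)\le0$. Thus $f(y)\le f(y')$. If $y'\ge0$, then also $f(y)\le f(\rho^jy')\le\rho^jf(y')$. If $y'<0$, then $f(y)\le f(y')\le\rho^jf(y')$ because $f(y')\le0$. ∎

The *profile* of a word with $h$ rests is $m=(m_0,\dots,m_h)$, where $m_i$ counts the searches between rests $i$ and $i+1$. Mark each rest independently with probability $k$. The marked rests cut $\{0,\dots,h\}$ into intervals $\mathcal I_0,\mathcal I_1,\dots$, called *segments*. Write $m(\mathcal I)=\sum_{i\in\mathcal I}m_i$.

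Let $\Lambda_x(j)$ be the cumulative hazard of $j$ consecutive searches from $x$, interpolated linearly between integers. Put $\Lambda=\Lambda_{\bar x}$.

**Lemma 3** *Each $\Lambda_x$ is nondecreasing, $\Lambda$ is concave, and*

$$F(x,m)=1-\mathsf E\exp\Big(-\Lambda_x(m(\mathcal I_0))-\sum_{i\ge1}\Lambda(m(\mathcal I_i))\Big). \tag{2}$$

*Proof.* A rest has the same law as the following operation: with probability $k$, redraw the state as exposed with probability $\bar x$; otherwise leave it unchanged. Conditioning on the redraws gives (2). Since $\phi^{(1)}(\bar x)\le\bar x$, the beliefs under consecutive searches from $\bar x$ are nonincreasing. Hence $\Lambda$ is concave. ∎

We use (2) to define $F$ for real nonnegative profiles. The next lemma shows that rearrangements much shorter than the recovery time have little effect.

**Lemma 4** *Let $m,m'$ be profiles indexed by $\{0,\dots,h\}$. Suppose $m'(\mathcal I)\ge m(\mathcal I)$ for every interval $\mathcal I$ that has at least $\tau$ elements or contains $h$. Then $F(x,m')\ge(1-k\tau)F(x,m)$.*

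*Proof.* Give each segment an independent uniform variable. Say that the segment succeeds under a profile if this variable is less than one minus its factor in (2). Segment lengths are independent geometric variables $Z$ with parameter $k$, cut off at index $h$.

Condition on a segment starting at index $i$, with no earlier success under $m$. Its probability of success under $m$ is nondecreasing in $Z$. Therefore at most a fraction $\mathsf P(Z<\tau)\le k\tau$ of that probability comes from $Z<\tau$. When $Z\ge\tau$, a success under $m$ is also a success under $m'$. Summing over $i$ proves the claim. ∎

### 3.2 Emulation and Truncation

Our policies simulate *virtual* targets and execute some of the virtual searches on the real targets. For $0<\theta\le1$, define

$$\psi(\theta)=\int_0^1\frac{\theta s}{\theta s+1-\theta}\,ds.$$

Direct integration gives $\psi(1/2)>1/4$ and $\psi(1-2\varepsilon^2)\ge1-\varepsilon$.

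**Lemma 5** *In each of the following situations, the virtual outcomes can be generated with their correct law.*

*(a) At each executed search, the real target has already been found or has belief at least the virtual one. Then a virtual success at an executed search implies that the real target has been found by that time.*

*(b) A real target starts with at least $\theta$ times the virtual belief, and all its virtual actions are executed. Then it is found by each time with at least $\psi(\theta)$ times the virtual probability.*

*In particular, $V$ is nondecreasing and $V(\theta\mathbf x)\ge\psi(\theta)V(\mathbf x)$.*

*Proof.* (a) After a real success, declare a virtual success with probability equal to the virtual belief divided by the real belief. After a real failure, declare a failure. Use an independent coin when the search is not executed or the real target is gone.

(b) By (a), we may assume that the initial beliefs are exactly $\theta x$ and $x$. Declare a virtual success after every real success. After a real failure, declare one with the probability needed to obtain the correct law.

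Fix the other targets' randomness, and let $S_j$ be the virtual probability of surviving $j$ searches. With probability $\theta$ the real target is a target of initial belief $x$, and otherwise it is initially hidden. After $j$ failures, the posterior probability of the first alternative is at least $g(S_j)$, where $g$ is the integrand defining $\psi$. Since $g$ is nondecreasing, the probability of a real detection within $j$ searches is at least

$$\sum_{i\le j}(S_{i-1}-S_i)g(S_{i-1})\ge\int_{S_j}^1g(s)\,ds\ge\psi(\theta)(1-S_j).\qquad∎$$

**Lemma 6** *(a) After any history, the expected remaining gain, discounted to time zero, is at most $V(\mathbf x_0)$.*

*(b) Stopping any policy at $T=2\lceil H\ln(4/\varepsilon)\rceil$ loses at most $\varepsilon V(\mathbf x_0)$.*

*Proof.* Let $\mathbf x_t$ be the belief vector after $t$ idle slots. It dominates every belief vector reachable at time $t$. The remaining gain is thus at most $\beta^tV(\mathbf x_t)\le V(\mathbf x_0)$, proving (a).

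Each coordinate of $\mathbf x_t$ is either concave or nonincreasing in $t$, so $\mathbf x_t\ge\mathbf x_{2t}/2$. Hence

$$\beta^{2t}V(\mathbf x_{2t})\le4\beta^{2t}V(\mathbf x_t)\le4\beta^tV(\mathbf x_0).$$

Take $t=T/2$. ∎

**Lemma 7** *Given $j$ and $\zeta\in(0,1)$, beliefs along words of length at most $j$ can be rounded down after each step to a grid of size polynomial in $j$, $1/\zeta$ and the input length, with the following effects. The probability of making any given search is multiplied by a factor in $[1,1+\zeta]$. The probability of finding the target at that search is multiplied by at least $1-\zeta$.*

*Proof.* Round the odds $o=x/(1-x)$ down to a power of $1+\eta$, keeping the values $0$ and $\infty$. Each update of the odds is a nondecreasing fractional linear map with nonnegative coefficients. Dividing its argument by $\lambda\ge1$ divides its value by at most $\lambda$.

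The rounded odds therefore stay within a factor $(1+\eta)^{j+1}$ of the exact odds. The same holds for $x$ and $1-dx$. It suffices to take $\eta$ of order $\zeta/j^2$. Exact beliefs have polynomial bit length, so only polynomially many grid points are needed. ∎

With rounded beliefs, a single target is a finite decision process of polynomial size. Its search probabilities and gains are linear in its state-action occupation measure. We can therefore optimize over random words for all targets, subject to linear constraints on expected search counts, by linear programming.

## 4 Two Reductions

### 4.1 Many Sensors

We use Yan's bound [16]; see also [12, Section 2]. If $Z$ is a sum of independent Bernoulli variables and $\mathsf EZ\le M$, then

$$\mathsf E\min\{Z,M\}\ge\Big(1-\frac{M^Me^{-M}}{M!}\Big)\mathsf EZ\ge\Big(1-\frac1{\sqrt{2\pi M}}\Big)\mathsf EZ.$$

**Proposition 8** *Under (1), with no search costs and arbitrary initial beliefs, a policy of value at least $(1-O(\varepsilon))(1-1/\sqrt{2\pi M})V(\mathbf x_0)$ is computable in time polynomial in the input length, $H$ and $1/\varepsilon$.*

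*Proof.* An optimal policy for horizon $T$ induces a random word for each target, with at most $M$ expected searches in each slot. Maximize the total value over random words subject to these constraints, using Lemma 7 with $\zeta=\varepsilon$. Mixing with the all-zero word absorbs the rounding error in the constraints, so the optimum is at least $(1-O(\varepsilon))V(\mathbf x_0)$.

Run the resulting virtual targets independently. In each slot, execute the requested searches of largest virtual gain, up to $M$ of them. Lemmas 2 and 5(a) apply. For each $s>0$, the number of requests with gain above $s$ is a sum of independent Bernoulli variables with mean at most $M$. Apply Yan's bound and integrate over $s$. ∎

We may therefore assume $M\le M_0=1/\varepsilon^2$. If $H$ is also bounded in terms of $\varepsilon$ and $\kappa$, then so is $T$. Backward induction over the at most $(2N+1)^{MT}$ histories then proves Theorem 1. From now on, $H$ exceeds a sufficiently large constant depending only on $\varepsilon$ and $\kappa$.

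### 4.2 Initial Beliefs Above Equilibrium

**Lemma 9** *There is $\Gamma=\Gamma(\varepsilon,\kappa)\ge1$ with the following property. Lowering to $\bar x_n$ the initial belief of every unsettled target with $k_n>\Gamma/H$ leaves a value of at least $(1-O(\varepsilon))V(\mathbf x_0)$.*

*Proof.* Put $R=\lceil\ln(1/\varepsilon)/(\varepsilon\psi(1/(2\kappa)))\rceil$. For an integer $t_0$, call a target *slow* if $k\le\varepsilon^2/(2Rt_0)$, and *fast* if $k\ge\ln(\kappa/\varepsilon^2)/t_0$.

Choose $1/\varepsilon$ geometrically spaced values of $t_0$, all of order $H$ and at most $\varepsilon H/(2R)$, for which the intervals between these two bounds are disjoint. Choose $\Gamma$ so that $k>\Gamma/H$ implies fast for each of them. Let $\pi$ be optimal for $\mathbf x_0$. For one of these values, the targets that are neither slow nor fast earn at most $\varepsilon V(\mathbf x_0)$ under $\pi$. Fix that $t_0$.

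On the lowered instance, make $R$ attempts. Each consists of $t_0$ idle slots followed by a fresh simulation of the first $t_0$ slots of $\pi$, executed on the fast targets only. Then start a final simulation of $\pi$. Execute it on the slow targets from its beginning, and on the fast targets from its slot $t_0$ onward. The final simulation is delayed by $2Rt_0\le\varepsilon H$ slots.

A slow target begins the final simulation with at least $1-\varepsilon^2$ times its initial belief. By Lemma 5(b), it retains a fraction $1-O(\varepsilon)$ of its reward.

Consider a fast target. Let $u$ be the probability that $\pi$ finds it before $t_0$. After $t_0$ rests, its belief is at least $(1-\varepsilon^2)\bar x\ge x_0/(2\kappa)$. Each attempt therefore finds it with conditional probability at least $\psi(1/(2\kappa))u$. By the choice of $R$ and concavity, the attempts find it with probability

$$u'\ge(1-\varepsilon)\min\{1,u/\varepsilon\}.$$

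At slot $t_0$ of the final simulation, its virtual belief is at most $(1+\varepsilon^2)\bar x$. Let $z$ be the probability that $\pi$ finds it between $t_0$ and a given time. By Lemma 5(b), we find it by the corresponding delayed time with probability at least

$$(1-\varepsilon)\big(u'+(1-u')z\big)\ge(1-\varepsilon)^2(u+z).$$

If $u\ge\varepsilon$ or $z\ge1-\varepsilon$, this follows from $u+z\le1$. Otherwise it follows from $u'(1-z)\ge(1-\varepsilon)u$. Summation by parts completes the proof. ∎

By Lemma 5(a), a policy for the lowered instance can be emulated on the original one. We may thus assume that every target is settled or has $k\le\Gamma/H$. Define

$$\Delta=\lfloor\varepsilon^2H/\Gamma\rfloor,\qquad x_n^{[j]}=\min\{x_{n,0},\phi_{j\Delta}(x_{n,0})\}\quad(j=1,2).$$

Then $\mathbf x^{[2]}\ge(1-2\varepsilon^2)\mathbf x_0$, so $V(\mathbf x^{[2]})\ge(1-\varepsilon)V(\mathbf x_0)$. By Lemma 2, we may insert $\Delta$ rests when passing from $\mathbf x^{[2]}$ to $\mathbf x^{[1]}$, and another $\Delta$ when passing to $\mathbf x_0$. For the analysis, we scale the rewards so that $V(\mathbf x^{[2]})=1$; the case of value zero is trivial.

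## 5 Construction of a Nearly Optimal Policy

### 5.1 Choice of Parameters

Take a deterministic optimal policy for horizon $T$ from $\mathbf x^{[2]}$. Stop it after the first slot in which its accumulated discounted gain exceeds $1/\varepsilon$. This happens with probability at most $\varepsilon$. By Lemma 6, the stopped policy has value at least $1-2\varepsilon$, and no single slot has discounted gain above 1.

Define the *weight* of a search as its gain plus $1/H$. Every run has total weight at most

$$\beta^{-T}(1+1/\varepsilon)+MT/H\le W,$$

for a constant $W\ge1$ depending only on $\varepsilon$.

Given $\delta\in(0,1]$, choose the following parameters in order.

1. Choose an integer constant $J\ge\dfrac W\varepsilon\Big(\dfrac{W}{\delta(1-e^{-\varepsilon})}+\dfrac T{\lfloor\varepsilon H\rfloor}\Big)$, and put $K=\lceil2^JW/\delta\rceil$.
2. Choose $\gamma$, with $1/\gamma$ an integer, so that
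$$\gamma\le\frac{\varepsilon^3}{100\,\Gamma JKM_0},\qquad 3\gamma\le e^{-J\varepsilon}(1-e^{-\varepsilon}). \tag{3}$$
In particular, $JKM\gamma H\le\varepsilon\Delta/50$.
3. Put $B_0=\gamma^{-2}$ and, for $0\le j\le K$, put $Q_j=2^{KB_j}/\gamma$, $D_j=Q_jB_j$ and $B_{j+1}=D_j/\gamma^5$.
4. Put $I=K+2^JM_0^2/\gamma^2$. Let $L_0$ be the largest multiple of $\gamma^{-5I-1}D_K$ not exceeding $\gamma^4H$, and put $L_i=\gamma^{5i}L_0$ for $i\le I$. For large $H$, we have $L_0\ge\gamma^4H/2$.
5. Choose a constant $\delta'\in(0,\delta)$ small enough for Proposition 10 below and for $2D_K\delta'H\le L_I$.

Apart from the $L_i$, which are of order $H$, these parameters depend only on $\varepsilon,\kappa,\delta$.

Classify each search by the total weight of the searches of its target, up to and including that search. It is *light* if this total is at most $\delta'$, *medium* if it lies in $(\delta',\delta]$, and *heavy* otherwise.

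Iterating $\delta\mapsto\delta'$ from $\delta=1$ gives $1/\varepsilon$ disjoint intervals $(\delta',\delta]$. For one of them, the medium searches have expected discounted gain at most $\varepsilon$. Fix that interval. The algorithm will try them all.

### 5.2 Reducing Adaptivity

We first represent the outcomes of heavy searches by a bounded number of coin tosses. Let $A_n$ be the running sum of $-\ln(1-d_nx)$ over the heavy searches of target $n$, at their actual beliefs. These searches have the correct law if the target is found when $A_n$ reaches an independent exponential threshold of mean one.

Write the threshold as $\xi_n+\varepsilon G_n$, where $\xi_n\in[0,\varepsilon)$ and the geometric variable $G_n\in\{0,1,\dots\}$ are independent. Reveal $G_n$ gradually. Whenever $A_n$ reaches a new point of $\xi_n+\varepsilon\{0,1,\dots\}$, toss a coin with heads probability $1-e^{-\varepsilon}$. Heads means that the target is found, and ends its tosses. Tosses due in the same slot are made at its end, in a fixed order. Add a dummy toss of the same coin after every $\lfloor\varepsilon H\rfloor$ slots.

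At most $W/\delta$ targets receive heavy searches in a run. The expected number of tosses is therefore at most $\varepsilon J/W$. Stop at the $J$th toss, which loses at most $\varepsilon$ by Markov's inequality. Complete shorter runs with dummy tosses.

Let $\mathcal T$ be the binary tree of strings of fewer than $J$ toss outcomes. Node $v$ consists of the slots between the tosses spelling $v$ and the next toss, and may be empty. Let $\pi_v$ be the probability of the string $v$.

Decide light and medium searches by independent uniform variables, one for each node, target and slot. Let $\omega$ consist of these variables and the $\xi_n$. Then $\omega$ determines the run on every branch, and the branch is independent of $\omega$. In particular, $\omega$ determines:

- the start $s_v$ and length $\ell_v\le\varepsilon H$ of each node, and the rounded length $\bar\ell_v=L_0\lceil\ell_v/L_0\rceil$;
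- the *core* $C$ of targets receiving a heavy search in some node, with $|C|\le K$;
- the quantity
$$\Phi(\omega)=\sum_v\pi_v\beta^{s_v}\,(\text{gain of the light and heavy searches in }v).$$

We have $\Phi\le W$ and $\mathsf E\Phi\ge1-4\varepsilon$.

A *plan* for one target, given rounded lengths $\bar\ell$, assigns to each node $v$ a word with length in $(\bar\ell_v-L_0,\bar\ell_v]$. Its searches on each branch must have total weight at most $\delta'$, with beliefs computed from $x^{[2]}$ assuming failures. A plan is run on the whole tree, with independent randomness at each node. On each branch it stops when the target is found.

The *record* of a plan is a nonnegative vector with the following coordinates for each node $v$. One coordinate is the gain in $v$. For each interval $[jL_I,(j+1)L_I)\subseteq[0,H]$ of slots counted from the start of $v$, another is the number of searches in that interval divided by $H$. The dimension is bounded independently of $\delta'$ and $H$.

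The light searches of target $n$ in the policy's run likewise define a record $X_n(\omega)$. Put $X=\sum_nX_n$.

**Proposition 10** *If $\delta'$ is small enough, there is $\omega$ with $\Phi(\omega)\ge1-5\varepsilon$ and the following property. There are random plans for the targets outside $C(\omega)$, for the lengths $\bar\ell(\omega)$, whose expected records sum to a vector within $\ell_1$-distance $\gamma$ of $X(\omega)$.*

*Proof.* Every single-target record has $\ell_1$-norm at most $b=2^J\delta'$, and $\|X\|_1\le2^JW$.

Fix a vector $\bar\ell$. Let $\mathcal K_n$ be the convex hull of the expected records of plans for target $n$, and let $\chi_n$ be its support function. Put $\mathcal K=\sum_n\mathcal K_n$ and $\chi=\sum_n\chi_n$.

Define $X^{\bar\ell}$ like $X$, but cease recording on a branch as soon as a node runs longer than $\bar\ell_v$ or ends at a length at most $\bar\ell_v-L_0$. Thus $X^{\bar\ell}=X$ when $\bar\ell=\bar\ell(\omega)$. We claim that, for every vector $z$,

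$$\mathsf E\,e^{z\cdot X^{\bar\ell}}\le\prod_n\ \max_{\text{plans for }n}\mathsf E\,e^{z\cdot\text{record}}. \tag{4}$$

Condition on the $\xi_n$. For a node, a slot and the state of target $n$, let $U_n$ be the largest expected exponential of its remaining record in that subtree, over continuations of a plan. Backward induction bounds the policy's corresponding expectation by $\prod_nU_n$, as follows.

In a slot, the policy chooses for each target a rest, a light search, or an action after which nothing more is recorded. A plan can imitate the last option by resting forever. The outcomes of the light searches are conditionally independent, so the bound passes through the slot. Ending a node at an allowed length is also an option for every plan. The two subtrees then use independent variables, so the bound passes through the branching. This proves (4).

Choose $\sigma$ with $1/\sigma$ an integer and $\sigma(1+2^{J+1}W)\le\gamma/2$. Let $y$ have coordinates in $[-1,1]$, and put $s=\sigma/(4b)$. For a single-target record $Y$, the variable $Z=s(y-\sigma\mathbf1)\cdot Y$ satisfies $|Z|\le1$ and $Z^2\le s\sigma\|Y\|_1$. Hence

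$$e^Z\le1+Z+Z^2\le1+s\,y\cdot Y.$$

By (4) and Markov's inequality,

$$\mathsf P\big((y-\sigma\mathbf1)\cdot X^{\bar\ell}>\chi(y)+\sigma\big)\le e^{-\sigma^2/(4b)}.$$

Take a union bound over all $\bar\ell$ and all $y$ whose coordinates are multiples of $\sigma$. The number of such pairs is bounded independently of $\delta'$. For small $\delta'$, the union has probability at most $\varepsilon/W$. Some $\omega$ outside it therefore has $\Phi(\omega)\ge1-5\varepsilon$.

Fix this $\omega$ and take $\bar\ell=\bar\ell(\omega)$. Records are nonnegative, so $\chi$ is nondecreasing. Rounding an arbitrary $y$ down to the grid gives

$$y\cdot X\le\chi(y)+\sigma+2\sigma\|X\|_1\le\chi(y)+\gamma/2\qquad(\|y\|_\infty\le1).$$

By duality, $X$ is within $\ell_1$-distance $\gamma/2$ of $\mathcal K$. A point of $\mathcal K$ is a sum of expected records of random plans. Deleting the plans of the core changes it by at most $Kb$, which is at most $\gamma/2$ for small $\delta'$. ∎

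Fix $\omega$ and these plans. Write $A_n(v)$ for the value of $A_n$ at the end of node $v$.

### 5.3 Making the Core Schedule Periodic

Keep only the heavy searches of each node, and append idle slots to reach length $\bar\ell_v$. Let $f_v(t)$ be the number of sensors left free in its slot $t$. Let $f_v^i$ be obtained by averaging $f_v$ over consecutive intervals of length $L_i$.

The open intervals $(\gamma^3/D_j,\,1/(\gamma^2B_j))$, for $0\le j\le K$, are disjoint. Choose $j$ so that its interval contains no recovery rate of a core target. Write $B,Q,D$ for $B_j,Q_j,D_j$.

The intervals $(\gamma^3/L_i,\,1/(\gamma^2L_i))$ are also disjoint, so at least $I-K$ indices $i<I$ avoid the core's recovery rates. Orthogonality of successive averaging differences gives

$$\sum_{i<I}\sum_v\|f_v^{i+1}-f_v^i\|_2^2\le2^JM^2H.$$

For one of those indices, the inner sum is at most $\gamma^2H$. By the Cauchy–Schwarz inequality,

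$$\|f_v^{i+1}-f_v^i\|_1\le\gamma H\qquad\text{for every }v. \tag{5}$$

Write $L=L_i$, $L'=L_{i+1}=\gamma^5L$ and $\bar f_v=f_v^i$.

Let $\mathrm{Pad}(b)$ be the schedule that searches each core target alone for $b$ slots in turn, and then idles for $b$ slots. Cut each node into *pieces* of length $L$, and each piece into *frames* of length $B$. There are at most $2^{KB}$ possible frames.

For a given piece, let $\mu_u$ be the relative frequency of frame $u$. Form $P$ by concatenating $\lceil Q\mu_u\rceil$ copies of $\mathrm{Pad}(\gamma B)\,u$ for each $u$. Replace the piece by the *block*

$$\mathrm{Pad}(\gamma L)\;P^{L/D}\;\mathrm{Pad}(\gamma L).$$

End every node with a *closing block*, consisting of $L$ idle slots followed by $\mathrm{Pad}(L)$.

The following properties are immediate from the construction.

- We have $D\le|P|\le(1+4K\gamma)D\le2D$.
- The schedule $P^{L/D}$ contains every frame at least as often as the piece does. It also gives each core target at least $\gamma L$ more searches and $\gamma L$ more rests than the piece.
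- Every block has length at most $(K+2)L$. The new node has length at most $\ell_v+9K\gamma H\le H$.

**Proposition 11** *Let $A'_n(v)$ be the cumulative hazard of core target $n$ under the new schedule, from belief $x_n^{[1]}$ through the end of node $v$. Then*

$$1-e^{-A'_n(v)}\ge(1-3\gamma)\big(1-e^{-A_n(v)}\big).$$

*Proof.* Call the word of heavy searches along the path to $v$ the old word. By Lemma 2, its detection probability from $x^{[2]}$ is at least $1-e^{-A_n(v)}$. The choice of $B$ and $L$ leaves three cases.

**Case I: $k\le\gamma^3/L$ (*Slow recovery*).** This case includes every unsettled target, since $\Gamma/H\le\gamma^3/L$.

Append zeros to each old piece until it has as many rests as its block. Match each closing block with an all-zero piece. At most $9JK\gamma H\le\Delta$ zeros have been inserted in the old word. Its detection probability from $x^{[1]}$ is thus still at least $1-e^{-A_n(v)}$.

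The old and new profiles $m,m'$ now have the same length, and corresponding rests lie in corresponding blocks. Consider an interval $\mathcal I$. Each block lying strictly between the blocks of its bounding rests contributes at least $\gamma L$ to $m'(\mathcal I)-m(\mathcal I)$. Each of the at most two bounding blocks contributes at least $-L$. Hence $m'(\mathcal I)\ge m(\mathcal I)$ whenever

$$|\mathcal I|\ge\tau=(2/\gamma+2)(K+2)L.$$

If $\mathcal I$ contains the last index, there is at most one bounding block. Either that block is the final closing block, in which case $m(\mathcal I)=0$, or the final closing block supplies a surplus of $L$. Lemma 4 applies, and $k\tau\le12K\gamma^2\le\gamma$.

In the remaining cases the target is settled. We use the inequality

$$1-\prod_i(1-\theta F_i)\ge\theta\Big(1-\prod_i(1-F_i)\Big),\qquad \theta,F_i\in[0,1], \tag{6}$$

which follows by retaining independent successes with probability $\theta$.

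**Case II: $1/(\gamma^2L)\le k\le\gamma^3/D$ (*Intermediate recovery*).** Consider an old piece $w$ with $j$ searches. Given survival so far, it finds the target with probability at most $F(\bar x,w)$. By (6), it suffices to show that its block does so with probability at least $(1-\gamma)^3F(\bar x,w)$.

The initial padding ends with $\gamma L$ rests, which contain a mark with probability at least $1-\gamma$. Rests in the final padding can be deleted by Lemma 2. The block therefore has detection probability at least

$$(1-\gamma)F(\bar x,w'),\qquad w'=P^{L/D}1^{\gamma L},$$

where $P$ now denotes this target's word.

Let $h\le2L$ be the number of rests in $w'$. Append zeros to $w$ until it has $h$ rests, and join its ends into a circle. At least $\gamma L$ zeros were appended. For a circular profile $c$ with $h$ entries, define

$$F^\circ(c)=1-\mathsf E\exp\Big(-\sum_{\text{arcs}}\Lambda(c(\text{arc}))\Big).$$

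The arcs are cut by the marked rests, and the whole circle is one arc if there is no mark.

If one of the last $\gamma L$ rests is marked, the nonzero arc sums equal the nonzero segment sums of $w$. This event is independent of those segment sums. Hence $F^\circ(w)\ge(1-\gamma)F(\bar x,w)$.

Since $\Lambda$ is concave, $F^\circ$ is concave. It is also invariant under rotation. Averaging over rotations shows that the constant profile with entries $\mu=j/h$ does at least as well as $w$. Forcing a mark at one rest can only increase the sum over arcs, because $\Lambda$ is subadditive. It follows that the linear profile $m=(\mu,\dots,\mu,0)$, with $h+1$ entries, satisfies

$$F(\bar x,m)\ge(1-\gamma)F(\bar x,w).$$

Let $m'$ be the profile of $w'$. Each copy of $P$ has at most $2D$ searches, and its ratio of searches to rests is at least $(j+\gamma L)/h\ge\mu+\gamma/2$. Discarding at most two incomplete copies shows that, for every proper subinterval $\mathcal I$,

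$$m'(\mathcal I)\ge|\mathcal I|(\mu+\gamma/2)-4D.$$

If $\mathcal I$ contains $h$, the final ones add a further $\gamma L\ge4D$. The comparison for the whole interval is immediate. Lemma 4 thus applies with $\tau=8D/\gamma$, and $k\tau\le8\gamma^2\le\gamma$. This supplies the third factor $1-\gamma$.

**Case III: $k\ge1/(\gamma^2B)$ (*Fast recovery*).** Given survival so far, an old frame $u$ finds the target with probability at most $F(\bar x,u)$. Each new copy is preceded by $\gamma B$ rests, so it finds the target with probability at least $(1-\gamma)F(\bar x,u)$. Every frame occurs at least as often as before. Apply (6). ∎

### 5.4 Blueprints

We now define the class of policies over which the algorithm optimizes.

A *skeleton* consists of a set $C$ of at most $K$ targets, a choice of $B,Q,D,L$ from Section 5.1, and a tree with $J$ levels. Each node carries a schedule for $C$ of the form in Section 5.3, with at most $(\varepsilon H+L_0)/L$ ordinary blocks and one closing block. Its children are indexed by subsets of $C$. The next node is selected by the set of core targets found in the current one. Let $e_v$ be the total schedule length from the root through node $v$.

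The *rounds* of a node are its copies of the schedules $P$, together with $L/D$ groups of $D$ slots from the initial idle part of its closing block. Each round has at least $D$ slots. The node's length exceeds $D$ times its number of rounds by at most $9K\gamma H$. Let $c_{v,i}$ be the number of free sensor-slots in round $i$.

A *blueprint* adds an independent random *request plan* for each target outside $C$. A request plan selects rounds in each node, with at most $\gamma H/D$ selected rounds on any branch.

A blueprint defines a virtual system starting from $\mathbf x^{[1]}$. Core targets follow the node schedules. Any other target receives a single search in each selected round and $D$ rests in each other round, until it is found.

Let $y_{v,i}$ be the expected number of these requested searches in round $i$, given that $v$ is reached. The *overload* of $v$ is $\sum_i(y_{v,i}-c_{v,i})^+$. The *value* of the blueprint is its expected virtual reward when detections in $v$ are discounted by $\beta^{e_v}$.

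**Proposition 12** *Some blueprint has value at least $1-O(\varepsilon)$ and overload at most $7M\gamma H$ at every node.*

*Proof.* We begin on the tree $\mathcal T$, with the schedules of Section 5.3. There $e_v\le s_v+2\varepsilon H$, so $\beta^{e_v}\ge(1-2\varepsilon)\beta^{s_v}$.

*Step 1: Requests.* Take the plans of Proposition 10 independently. For each target and node, draw $U$ uniformly from $\{1,\dots,\gamma L/D\}$. Number slots and rounds from zero. If the $j$th search in the node is in slot $t$, select round

$$\lfloor t/D\rfloor+2j+U.$$

A plan has at most $\delta'H$ searches on a branch, so $2jD\le L'$ and the limit on requests holds.

Between searches originally in slots $t<t'$, there are at least $(t'-t)/D$ unselected rounds. There are also enough unselected rounds before the first search and after the last, since the node has $(\bar\ell_v+L)/D$ rounds and $D+L'+\gamma L\le L$. The new virtual word is therefore the plan's word with at most $L_0+L$ zeros inserted per node.

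By Lemma 2, each search has at least its former belief. So it is made with at most its former probability, and the target is found through each node with at least its former probability. By Proposition 10, the requests earn at least $1-2\varepsilon$ times the light part of $\Phi(\omega)$, less $\gamma$.

*Step 2: Overload.* Divide node $v$ into cells of length $L'$. The light searches of the original run fit within $f_v$. By Proposition 10 and (5), the expected number of plan searches in each cell is at most $L'\bar f_v$ plus an excess. These excesses total at most $2\gamma H$. Split each cell's expected searches proportionally into a regular part and an excess part. The excess parts add at most $2\gamma H$ to the overload.

A request in round $i$ comes from a slot in $[iD-\gamma L-L',\,iD)$. Any given search is sent to that round with probability at most $D/(\gamma L)$. This interval meets at most $\gamma L/L'+2$ cells. Hence the regular load of the round is at most $(1+\gamma)D$ times the largest value of $\bar f_v$ on those cells.

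Set $\bar f_v=M$ on $[\bar\ell_v,\bar\ell_v+L)$, which corresponds to the closing rounds. By construction, $c_{v,i}\ge D\bar f_v(iD)$. If $iD$ is at least $2\gamma L$ past the start of its piece, all the relevant cells lie in that piece. The regular load then exceeds capacity by at most $\gamma MD$.

The other rounds form a fraction $2\gamma$ of all rounds, and each has regular load at most $2MD$. There are at most $H/D$ rounds. The overload is thus at most

$$2\gamma H+M\gamma H+4M\gamma H\le7M\gamma H.$$

*Step 3: Generating the tosses.* We must select the branch of $\mathcal T$ from the core detections under the new schedule. Represent those detections by independent exponential thresholds $\vartheta_n$ for $A'_n$. When a target is found in a node, we can sample $\vartheta_n$ from its conditional law using a private random variable.

The fixed $\omega$ specifies whether the toss ending node $v$ is a dummy or the $i$th toss of some target $n$. Use a private coin for each dummy toss and for the first two tosses of each target. For $i\ge3$, declare heads exactly when $\vartheta_n\le(i-2)\varepsilon$.

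This outcome is known when needed. Indeed, $A_n(v)\ge(i-1)\varepsilon$, so Proposition 11 and (3) give

$$e^{-A'_n(v)}\le e^{-(i-1)\varepsilon}+3\gamma\le e^{-(i-2)\varepsilon}.$$

Thus either the target has been found and $\vartheta_n$ is known, or the outcome is tails. By memorylessness, each toss has conditional heads probability $1-e^{-\varepsilon}$. Node $v$ is reached with probability $\pi_v$, independently of the targets outside the core, as Step 1 requires.

*Step 4: Reward from the core.* Fix a core target $n$ and all the variables generating the other tosses. Consider the branch on which every toss of $n$ is tails.

In the original run, a heavy search starting at $A_n=A$ is preceded by at least $A/\varepsilon-1$ tosses of $n$. It is therefore made with probability at most $e^{\varepsilon-A}$. Summing these searches, the expected heavy gain of $n$ through node $v$ of this branch is at most

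$$e^\varepsilon r_n\big(1-e^{-A_n(v)}\big).$$

The target has no further gain after its first head.

In the new system, its first two coins are tails with probability $e^{-2\varepsilon}$. In that event, the same branch is followed at least until it is found. So it is found on this branch, through node $v$, with probability at least $e^{-2\varepsilon}(1-e^{-A'_n(v)})$. Proposition 11 and summation by parts show that the core earns at least $1-O(\varepsilon)$ times the heavy part of $\Phi(\omega)$.

Finally, fix the private variables of Step 3 at values giving at least the average total reward. The node of $\mathcal T$ is then a function of the successive sets of core detections. Assign arbitrary tosses to histories of probability zero. This defines a blueprint, and every one of its nodes inherits the overload bound. ∎

**Proposition 13** *Suppose every node of a blueprint has overload at most $8M\gamma H$, with the beliefs outside the core possibly rounded down as in Lemma 7. Then the blueprint yields a feasible policy from $\mathbf x_0$ that earns at least $1-\varepsilon$ times its value.*

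*Proof.* Follow the node schedules, and place each round's requests in its free sensor-slots. For each request that does not fit, append an extra slot to that round. Stop real searching rather than use more than $\Delta/2$ extra slots in total.

A core target's real word has at most $\Delta/2$ inserted rests. For any other target, the number of inserted rests is at most

$$9JK\gamma H+D\cdot\frac{\gamma H}D+\frac\Delta2\le\Delta.$$

Lemmas 2 and 5(a) therefore let us generate the virtual system with its specified law. Every executed virtual success is covered by a real detection.

Condition on the virtual core history. The number of requests in a round is a sum of independent Bernoulli variables, with variance at most $y_{v,i}$. Its expected surplus over capacity is at most

$$(y_{v,i}-c_{v,i})^++\sqrt{y_{v,i}}.$$

We have $\sum_iy_{v,i}\le2MH$, and there are at most $H/D\le\gamma^2H$ rounds. Hence $\sum_i\sqrt{y_{v,i}}\le2M\gamma H$. The expected surplus of a node is at most $10M\gamma H$.

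Let $Y$ be the total surplus along the branch. Conditioning also on the trajectory of one target outside the core adds at most $\gamma H$ to this bound, since that target makes at most $\gamma H$ requests. Under either conditioning,

$$\mathsf EY\le11JM\gamma H\le\varepsilon\Delta/2.$$

A virtual detection of target $n$ in node $v$ is worth at least

$$r_n\beta^{e_v+Y}\mathbf1\{Y\le\Delta/2\}\ge r_n\beta^{e_v}(1-2Y/\Delta)$$

in the real system. Taking expectations proves the result. ∎

### 5.5 Policy Computation

*Proof of Theorem 1.* Section 4.1 handles $M>M_0$ and bounded $H$. In the remaining case, lower the beliefs as in Lemma 9 and compute $\mathbf x^{[1]}$.

For each of the $1/\varepsilon$ candidate values of $\delta$, enumerate all skeletons. There are at most $(N+1)^K$ choices of core. The numbers of nodes, blocks per node and possible schedules $P$ are bounded in terms of $\varepsilon$ and $\kappa$. The number of skeletons is therefore polynomial in $N$.

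For each skeleton, compute its node probabilities and core reward exactly from the belief recursions. Then maximize the reward from request plans, subject to overload at most $8M\gamma H$ at each node, using Lemma 7 with $\zeta=\gamma/2$.

This is a linear program of polynomial size. For each target, its variables are the occupation probabilities of the node, round, rounded belief, number of requests so far, and action, conditional on the node being reached. The surviving mass at the end of a node is passed to each child. One additional variable per round represents the positive part in the overload.

Rounding the blueprint of Proposition 12 increases each overload by at most $(\gamma/2)\cdot2MH=M\gamma H$, and loses at most a fraction $\gamma/2$ of its value. The best blueprint found therefore has value at least $(1-O(\varepsilon))V(\mathbf x^{[2]})$. Execute it as in Proposition 13. By Section 4.2, the resulting policy earns at least $1-O(\varepsilon)$ times the optimal value of the original instance. All its decisions use the computed tables and Bayesian updates over $O(JH)$ slots, so they take polynomial time. ∎

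## 6 Benchmarking the Whittle Index Policy

Whittle's index at a belief is the charge per search at which searching an isolated target ceases to be optimal. The index policy searches up to $M$ targets with the largest indices, omitting those not worth searching at charge zero. The next result shows that it cannot replace the construction above.

**Proposition 14** *For every even $M$ and every $\eta>0$, there is an instance covered by Theorem 1 with $\kappa=1$ on which the Whittle index policy earns less than $(3/4+\eta)V(\mathbf x_0)$.*

*Proof.* Let $u>0$ be small. All targets have $\alpha=1/2$, $p^{(0)}=u$, $q^{(0)}=1-u$ and initial belief $u$. There are $M$ *timid* targets with $p^{(1)}=0$, $q^{(1)}=1$ and reward $1+u$. There are also $M/2$ *indifferent* targets with $p^{(1)}=u$, $q^{(1)}=1-u$ and reward 1.

No belief exceeds $u$. At a charge above $ru/2$, never searching is optimal. At a lower charge, the value at belief $u$ is positive, and resting there only postpones it. The index at $u$ is therefore $ru/2$.

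A failed search sends a timid target to belief 0, and one rest returns it to $u$. At belief 0, resting is strictly better than searching for every nonnegative charge.

Until the first detection, the index policy thus searches all timid targets in even slots and all indifferent targets in odd slots. Another feasible policy searches the indifferent targets in every slot and alternates between two halves of the timid targets. As $u\to0$ with $\beta$ fixed, the two values divided by $u/2$ tend to

$$\frac{M+\beta M/2}{1-\beta^2}\qquad\text{and}\qquad\frac M{1-\beta}.$$

Their ratio is $(1+\beta/2)/(1+\beta)$, which tends to $3/4$ as $\beta\to1$. ∎

## 7 Concluding Remarks

With cost-free search and a fixed bound on initial exposure relative to equilibrium, the discounted hunt for elusive targets can be solved to any fixed relative accuracy in time polynomial in the input length and the effective horizon. A bounded core needs joint, adaptive scheduling. Every other target reacts only to the core's detections and to its own.

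The dependence on $\varepsilon$ and $\kappa$ is very large, so the algorithm is not intended for direct implementation. Theorem 1 does not cover positive search costs, unbounded ratios $x_{n,0}/\bar x_n$, or running time polynomial in $\log H$. For unbounded ratios, Proposition 8 still gives a constant-factor guarantee that tends to one as the number of sensors grows.

## References

[1] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. In *Proc. SODA*, 2011.

[2] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research*, 20, 2019.

[3] H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. In *Proc. ICALP*, 2018.

[4] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), 2010.

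[5] B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10(4):543–556, 1985.

[6] Y. Hao et al. Non-myopic beam scheduling for multiple smart target tracking in phased array radar network. arXiv:2312.07858, 2023.

[7] R. Kleinberg and N. Immorlica. Recharging bandits. In *Proc. FOCS*, 2018.

[8] C. Kreucher, D. Blatt, A. Hero and K. Kastella. Adaptive multi-modality sensor scheduling for detection and tracking of smart targets. *Digital Signal Processing*, 16(5):546–567, 2006.

[9] F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2):167–186, 1994.

[10] J. Niño-Mora. Markovian restless bandits and index policies: a review. arXiv:2601.13045.

[11] J. Niño-Mora and S. S. Villar. Sensor scheduling for hunting elusive hiding targets: a restless bandit index policy. Working Paper 12-08, Universidad Carlos III de Madrid, 2012.

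[12] O. Papadigenopoulos, C. Caramanis and S. Shakkottai. Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. arXiv:2205.14790, 2022.

[13] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2):293–305, 1999.

[14] S. S. Villar. Indexability and optimal index policies for a class of reinitialising restless bandits. *Probability in the Engineering and Informational Sciences*, 30(1), 2016.

[15] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[16] Q. Yan. Mechanism design via correlation gap. In *Proc. SODA*, 2011.
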